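# Strictly feasible Augmented Lagrangian methods for monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented Lagrangian methods evaluate the data of a problem at infeasible points, and their analysis assumes monotonicity there. We introduce a method with a fixed penalty parameter for equilibrium problems that are defined and monotone only on the feasible set. It requires a Slater point and a bound on its distance to a solution. If the penalty exceeds an explicit threshold, all iterates are strictly feasible, they converge to a solution, and the $j$-th one satisfies each equilibrium inequality up to $O(1/j)$. For Lipschitz variational inequalities on a bounded set given by smooth conic constraints, a linearized version finds a feasible $\varepsilon$-solution with $O(1/\varepsilon)$ evaluations of the operator and of the constraints. It never projects onto the feasible set and never evaluates the operator outside it. Over this class, in unrestricted dimension, both evaluation counts are optimal among deterministic methods up to absolute constants.

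**Keywords:** Augmented Lagrangian method, Equilibrium problem, Feasible iterates, Halpern iteration, Oracle complexity.

## 1 Introduction

Consider a closed convex set $K\subset\mathbb R^n$ and a bifunction $f:K\times K\to\mathbb R$ with the following properties.

P1: $f$ vanishes on the diagonal of $K\times K$.

P2: $f$ is convex and lower semicontinuous in its second argument.

P3: $f$ is upper semicontinuous in its first argument.

A solution of the equilibrium problem $\mathrm{EP}(f,K)$ is a point $x^*\in K$ with $f(x^*,y)\ge0$ for every $y\in K$. Our monotonicity assumption is the following one, whose label we take from [10].

P4'': $\sum_\ell\alpha_\ell f(x^\ell,\bar x)\le0$ for every convex combination $\bar x=\sum_\ell\alpha_\ell x^\ell$ of points of $K$.

Under P1 and P2, it holds whenever $f$ is monotone, i.e., $f(x,y)+f(y,x)\le0$ on $K\times K$. The main example is the variational inequality, where $f(x,y)=\langle F(x),y-x\rangle$ with $F$ monotone and continuous on $K$.

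Suppose that
$$K=\{x\in\mathbb R^n: h_i(x)\le0\ \ (1\le i\le m)\},\tag{1}$$
with convex $h_i$. Iusem and Nasri [10] extended Rockafellar's proximal method of multipliers [19] to this setting. Each of their iterations adds a proximal term and a penalty term to $f$, solves the resulting equilibrium problem on $\mathbb R^n$, and updates the multipliers explicitly. The iterates are in general infeasible, so [10] assumes that $f$ extends to $\mathbb R^n\times\mathbb R^n$ with all its properties.

This assumption is a real restriction. The bifunction $\sqrt x-\sqrt y$ on $K=[0,1]$ has no extension satisfying P2. Even polynomial problems may lack a smooth extension. The operator $F(x)=(2x_1x_2,-x_1^2)$ is monotone on $[-1,1]\times[0,1]$. If $G$ is a monotone extension and $\delta>0$, adding the monotonicity inequalities between $(0,-\delta)$ and the two points $(\pm1,0)$ gives $G_2(0,-\delta)\le-1$. Since $G_2(0,0)=0$, the extension is discontinuous. Obstructions of this kind appear in [20, Proposition 3]. For convex functions they appear in [5], which asks whether they affect complexity.

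We next review the available rates. For Lipschitz monotone variational inequalities, anchoring in the manner of Halpern [8] gives the optimal rate $O(1/j)$ for the last iterate; see [3], [4], [11], [13], [14] and [25]. In the constrained case, these methods project onto $K$. Primal-dual methods such as [2] and [23] avoid this projection, but assume that $F$ is monotone on a larger set. The primal methods of [24] solve a quadratic program at each step.

Feasibility without projections has been obtained for optimization problems through radial transformations ([7], [18]) and through vanishing safety margins ([22]). For monotone operators, the regret bounds of [15] give such a method, but with $O(\varepsilon^{-2})$ iterations and for the weaker Minty gap. To our knowledge, no earlier method combines the optimal rate, feasible evaluations, and the absence of projections onto $K$.

We show that these three properties are compatible. Our results hold for (1) and, more generally, for conic constraints.

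First, assume P1–P3 and P4'' on $K$ only. Let $w$ satisfy $h_i(w)\le-s<0$ for all $i$, let $u^0$ be a subgradient of $f(w,\cdot)$ at $w$, and suppose that some solution lies within distance $R$ of $w$. Our method has three fixed positive parameters: a proximal weight $\gamma$, a penalty $\rho$ and a dilation constant $\tau$. If
$$\rho s^2>\frac{\gamma R^2}{\tau^2}+\frac{\|u^0\|^2}{\gamma},\tag{2}$$
then its iterates $y^j$ lie in the interior of $K$, converge to a solution, and satisfy
$$f(y^j,y)\ge-\frac{\gamma\|y-w\|^2+\tau^2\|u^0\|^2/\gamma}{2(j+\tau)}\qquad\forall y\in K.\tag{3}$$
This requires no smoothness, no boundedness of $K$, and none of the undermonotonicity assumed in [10].

Second, suppose that $F$ is monotone and $L$-Lipschitz on $K$, that $K$ lies within distance $R$ of $w$, and that the constraints are smooth. Let $B\ge\max\{\|F(w)\|,LR\}$, and let $\kappa$ be the condition number of the constraints defined in Section 4. For $\varepsilon\le LR^2$, a linearized method finds a feasible point with gap at most $\varepsilon$. It uses $O(LR^2/\varepsilon)$ evaluations of $F$, all in $K$, and $O(\kappa BR/\varepsilon)$ evaluations of the constraints.

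Third, neither count can be improved by a deterministic method in unrestricted dimension, even when $F$ is affine and monotone on $\mathbb R^n$ and may be evaluated anywhere. The lower bound for the second count uses second order cone constraints. Thus, on this class, the worst case complexity is the same with or without a monotone extension.

The method combines two known devices. We dilate the bifunction about $w$ by the factor $1+\tau/j$, using the homogenization of Andersen and Ye [1], and we anchor the iteration at $w$. The new observation is that, for this factor, the perturbation caused by the changing dilation telescopes exactly in the potential function of the anchored iteration. Consequently the constraint violation decreases as fast as the margin created by the dilation.

Section 2 presents the exact and inexact methods, which are analyzed in Section 3. Section 4 deals with the linearized method, Section 5 with the lower bounds, and Section 6 with the scope of the results.

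## 2 Feasible Augmented Lagrangian methods for equilibrium problems

Let $C\subset\mathbb R^m$ be a closed convex cone, $C^*$ its dual cone, and $\Pi$ the orthogonal projection onto $C^*$. Let $h:\mathbb R^n\to\mathbb R^m$ be continuous, with $\langle\lambda,h(\cdot)\rangle$ convex for every $\lambda\in C^*$. We take
$$K=\{x\in\mathbb R^n:h(x)\in-C\},\tag{4}$$
which is (1) when $C=\mathbb R^m_+$. Infeasibility is measured by
$$\nu(x)=\|\Pi(h(x))\|=\max\{\langle\lambda,h(x)\rangle:\lambda\in C^*,\ \|\lambda\|\le1\}.$$
From now on we assume P1–P3, P4'' and the following Slater condition.

CQ: There are $w\in\mathbb R^n$ and $s>0$ such that $\langle\lambda,h(w)\rangle\le-s\|\lambda\|$ for all $\lambda\in C^*$.

We translate coordinates so that $w=0$. For $y\in K$ define
$$T(y)=\{u\in\mathbb R^n:f(y,y')\ge\langle u,y'-y\rangle\ \ \forall y'\in K\}.$$
Then $y$ solves $\mathrm{EP}(f,K)$ if and only if $0\in T(y)$. At interior points of $K$, the set $T(y)$ is the ordinary subdifferential of $f(y,\cdot)$ at $y$, and is nonempty. Fix $u^0\in T(0)$ and $\tau>0$, and put
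$$t_j=1+\frac\tau j,\qquad\beta_j=1-\frac1j\qquad(j\ge1).$$

**Algorithm EFALM:** Exact Feasible Augmented Lagrangian Method

1. Choose $\gamma,\rho>0$, and set $x^0=0$, $\lambda^0=0$.

2. For $j\ge1$, let
$$\Phi_j(x)=\frac\gamma2\|x-\beta_jx^{j-1}\|^2+\frac1{2\rho}\left\|\Pi\big(\beta_j\lambda^{j-1}+\rho h(x)\big)\right\|^2,$$
and let $x^j$ solve the equilibrium problem for the bifunction
$$\mathcal L_j(x,x')=t_j^2f(x/t_j,x'/t_j)+\Phi_j(x')-\Phi_j(x)\tag{5}$$
on its domain $t_jK$.

3. Set $\lambda^j=\Pi(\beta_j\lambda^{j-1}+\rho h(x^j))$ and $y^j=x^j/t_j$.

The approximate solutions are the points $y^j$. We will prove that under (2) the point $x^j$ is interior to $t_jK$. Each subproblem is then unconstrained, in the sense that its optimality condition contains no normal cone.

Replacing $f$ by $f/\gamma$, $h$ by $\sqrt{\rho/\gamma}\,h$ and $\lambda^j$ by $\lambda^j/\sqrt{\gamma\rho}$ leaves $K$ and the primal iterates unchanged. It turns $u^0$ into $u^0/\gamma$ and $s$ into $\sqrt{\rho/\gamma}\,s$. We therefore normalize $\gamma=\rho=1$ unless stated otherwise.

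For the inexact method, write $z=(x,\lambda)$ and define, for $\lambda\in C^*$,
$$H(z)=\{(v,\eta-h(x)):v\in\partial\langle\lambda,h(\cdot)\rangle(x),\ \eta\in-C,\ \langle\eta,\lambda\rangle=0\}.$$
Set $H(z)=\emptyset$ if $\lambda\notin C^*$. We call a quadruple $(t,z,u,g)$ *admissible* if
$$t>0,\qquad x/t\in K,\qquad u\in T(x/t),\qquad g\in(tu,0)+H(z).$$

**Algorithm IFALM:** Inexact Feasible Augmented Lagrangian Method

1. Choose $\sigma\in[0,1)$, and set $z^0=g^0=0$.

2. For $j\ge1$, find an admissible quadruple $(t_j,z^j,u^j,g^j)$ such that the vectors
$$\hat z^j=\beta_j(z^{j-1}-g^{j-1}),\qquad e^j=z^j+g^j-\beta_jz^{j-1}\tag{6}$$
satisfy
$$\|e^j\|\le\sigma\|z^j-\hat z^j\|.\tag{7}$$

3. Set $y^j=x^j/t_j$.

Condition (7) is a relative error criterion in the spirit of [21], measured from the predicted point $\hat z^j$.

## 3 Convergence analysis of IFALM

We first collect some basic properties of $T$ and $H$.

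**Proposition 3.1.**

*i) $T$ and $H$ are monotone.*

*ii) If $h(y)\in-C$, then $0\in H(y,0)$.*

*iii) If $(\omega_x,\omega_\lambda)\in H(x,\lambda)$, then $\nu(x)\le\|\omega_\lambda\|$.*

*iv) The resolvent $J=(I+H)^{-1}$ is defined everywhere, and both $J$ and $I-J$ are nonexpansive. For $c=(c_x,c_\lambda)$ we have $J(c)=(x,\Pi(c_\lambda+h(x)))$, where $x$ minimizes*
$$\Phi(x)=\tfrac12\|x-c_x\|^2+\tfrac12\|\Pi(c_\lambda+h(x))\|^2.\tag{8}$$

*Proof.* i) Take $u\in T(y)$, $u'\in T(y')$ and $\bar y=(y+y')/2$. By P4'',
$$-\tfrac12\langle u-u',y-y'\rangle\le f(y,\bar y)+f(y',\bar y)\le0.$$
For $H$, the subgradient inequalities give $\langle v-v',x-x'\rangle\ge\langle\lambda-\lambda',h(x)-h(x')\rangle$. Also $\langle\eta-\eta',\lambda-\lambda'\rangle\ge0$, and monotonicity follows.

ii) Take $\eta=h(y)$.

iii) For $\mu\in C^*$ we have $\langle\mu,h(x)\rangle=\langle\mu,\eta-\omega_\lambda\rangle\le\|\mu\|\|\omega_\lambda\|$.

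iv) The second term of (8) is the maximum of $\langle\mu,c_\lambda+h(x)\rangle-\frac12\|\mu\|^2$ over $\mu\in C^*$. The only maximizer is $\lambda=\Pi(c_\lambda+h(x))$, which is locally bounded in $x$. Hence this term is convex, with subdifferential $\partial\langle\lambda,h(\cdot)\rangle(x)$ at $x$ (see [9, Section VI.4.4]). If $x$ minimizes $\Phi$, the choice $\eta=c_\lambda+h(x)-\lambda$ shows that $c-(x,\lambda)\in H(x,\lambda)$. Uniqueness and nonexpansiveness follow from (i). □

The next proposition converts approximate feasibility into exact feasibility.

**Proposition 3.2.** *For $t\ge1$, $x\in\mathbb R^n$ and $\lambda\in C^*$,*
$$\langle\lambda,h(x/t)\rangle\le\frac{\nu(x)-(t-1)s}{t}\|\lambda\|.$$
*In particular, $x/t\in K$ if $\nu(x)\le(t-1)s$, and $x/t\in\operatorname{int}K$ if $\nu(x)<(t-1)s$.*

*Proof.* Apply convexity of $\langle\lambda,h(\cdot)\rangle$ on the segment $[0,x]$, and then CQ. The last assertion uses continuity of $h$. □

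We now compare quadruples with different dilations. The inequality expresses the monotonicity of the homogenized operator of [1].

**Proposition 3.3.** *Any two admissible quadruples satisfy*
$$\langle g-g',z-z'\rangle\ge(t-t')\big(\langle u,x\rangle-\langle u',x'\rangle\big).\tag{9}$$

*Proof.* Since $H$ is monotone, the left hand side is at least $\langle tu-t'u',x-x'\rangle$. Expanding,
$$\langle tu-t'u',x-x'\rangle-(t-t')\big(\langle u,x\rangle-\langle u',x'\rangle\big)=tt'\left\langle u-u',\frac xt-\frac{x'}{t'}\right\rangle,$$
which is nonnegative because $T$ is monotone. □

**Proposition 3.4.** *For every $t>0$ and $c\in\mathbb R^n\times\mathbb R^m$ there is an admissible quadruple $(t,z,u,g)$ with $z+g=c$, and $z$ is unique. Hence Step 2 of IFALM can always be performed with $e^j=0$, and IFALM with $\sigma=0$ coincides with EFALM.*

*Proof.* Take $\Phi$ as in (8) and $K_r=\{y\in K:\|y\|\le r\}$. The bifunction $t^2f(y,y')+\Phi(ty')-\Phi(ty)$ satisfies P1–P3 on the compact convex set $K_r$. By Ky Fan's inequality [6], it has an equilibrium point $y\in K_r$.

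Since $0\in\operatorname{int}K_r$, the sum rule gives $u\in T(y)$, $\xi\in\partial\Phi(ty)$ and $\theta\ge0$ such that
$$t^2u+t\xi+\theta y=0,$$
with $\theta=0$ if $\|y\|<r$. Fix $\xi^0\in\partial\Phi(0)$ and take the inner product with $y$. Monotonicity of $T$ and strong convexity of $\Phi$ give $\|y\|\le\|u^0\|+\|\xi^0\|/t$. Thus $\theta=0$ for large $r$, and $x=ty$ satisfies
$$0\in tT(x/t)+\partial\Phi(x).$$
By Proposition 3.1(iv), this inclusion says that $z=(x,\Pi(c_\lambda+h(x)))$ equals $J(c-(tu,0))$ for some $u\in T(x/t)$. Equivalently, $(t,z,u,c-z)$ is admissible. For $t=t_j$ and $c=\beta_jz^{j-1}$, the same inclusion characterizes the equilibrium points of (5). Uniqueness follows from (9) with $t=t'$. □

The following identity concerns the potential function commonly used for anchored iterations (see [4], [13]).

**Proposition 3.5.** *Let $\{z^j\}$ and $\{g^j\}$ be arbitrary sequences with $z^0=g^0=0$. Define $\hat z^j$ and $e^j$ by (6), and put $V_j=\frac{j^2}2\|g^j\|^2+j\langle g^j,z^j\rangle$. Then, for $j\ge1$,*
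$$V_j-V_{j-1}+\frac{j^2}2\left(\|z^j-\hat z^j\|^2-\|e^j\|^2\right)=-j(j-1)\langle g^j-g^{j-1},z^j-z^{j-1}\rangle.\tag{10}$$

*Proof.* Put $G_j=jg^j$ and $W=G_j-je^j$. By (6),
$$(j-1)(z^j-z^{j-1})=-W-z^j,\qquad j(z^j-z^{j-1})=-W-z^{j-1}.$$
So the right hand side of (10) equals $\langle G_j,z^j\rangle-\langle G_{j-1},z^{j-1}\rangle+\langle G_j-G_{j-1},W\rangle$. Moreover,
$$2\langle G_j-G_{j-1},W\rangle=\|G_j\|^2-\|G_{j-1}\|^2+\|W-G_{j-1}\|^2-\|je^j\|^2,$$
and $W-G_{j-1}=-j(z^j-\hat z^j)$. □

We can now prove the central estimate. Define
$$b^2=\frac{\tau^2\|u^0\|^2}{1-\sigma^2},\qquad\ell_j=\langle u^j,x^j\rangle.$$
Since $\langle u^j-u^0,y^j\rangle\ge0$, we have
$$\ell_j\ge-\|u^0\|\|z^j\|.\tag{11}$$

**Theorem 3.6.** *After any $j\ge1$ iterations of IFALM, for all $y\in K$,*
$$2(j+\tau)\langle u^j,y^j-y\rangle+\|jg^j+(y,0)\|^2+(1-\sigma^2)\sum_{i=2}^ji^2\|z^i-\hat z^i\|^2\le\|y\|^2+b^2.\tag{12}$$

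*Proof.* Let $E_i=V_i-\tau\ell_i$. For $i\ge2$ we have $i(i-1)(t_i-t_{i-1})=-\tau$. By (9), the right hand side of (10) at index $i$ is therefore at most $\tau(\ell_i-\ell_{i-1})$. Using (7),
$$E_i+\frac{1-\sigma^2}2\,i^2\|z^i-\hat z^i\|^2\le E_{i-1}\qquad(i\ge2).\tag{13}$$
Since $\hat z^1=0$, we get from (7), (10) and (11)
$$E_1\le-\frac{1-\sigma^2}2\|z^1\|^2+\tau\|u^0\|\|z^1\|\le\frac{b^2}2.\tag{14}$$
For $y\in K$, Proposition 3.1(i)–(ii) gives
$$\langle g^j,z^j-(y,0)\rangle\ge t_j\langle u^j,x^j-y\rangle.\tag{15}$$
Multiply (15) by $j$, and use $jt_j=j+\tau$ and $jx^j=(j+\tau)y^j$. This yields
$$E_j\ge\frac{j^2}2\|g^j\|^2+j\langle g^j,(y,0)\rangle+(j+\tau)\langle u^j,y^j-y\rangle.$$
Completing the square and combining with (13) and (14), we obtain (12). □

For the rest of this section, assume that $\mathrm{EP}(f,K)$ has a solution $x^*$ with $\|x^*\|\le R$, and put $D=\sqrt{R^2+b^2}$.

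**Corollary 3.7.** *After any $j\ge1$ iterations of IFALM, writing $g^j=(g^j_x,g^j_\lambda)$,*
$$\nu(x^j)\le\|g^j_\lambda\|\le\frac Dj,\qquad\|g^j\|\le\frac{2D}j,\qquad\|z^j-\hat z^j\|\le\frac{2D}{(1-\sigma)j},\qquad\|z^j\|\le2D\,\frac{1+\sigma}{1-\sigma}.\tag{16}$$
*Along an infinite run, $j\|e^j\|\to0$.*

*Proof.* Take $y=x^*$ in (12). The first term is nonnegative, because $0\in T(x^*)$. Together with Proposition 3.1(iii), this gives the first two bounds. It also gives the third one for $j\ge2$, and $\sum_j j^2\|e^j\|^2<\infty$. For $j=1$, the third bound follows from $\|z^1\|\le\|g^1\|+\sigma\|z^1\|$.

For the last bound, consider any pair $(\bar z,\bar\ell)$ such that
$$j\langle g^j,z^j-\bar z\rangle\ge\tau(\ell_j-\bar\ell)\quad\text{for all }j.\tag{17}$$
Put $d_j=\|z^j-\bar z\|$ and $\psi(z,\ell)=\|z\|^2+2\tau\ell$. Substitute $jg^j=(j-1)(z^{j-1}-z^j)-z^j+je^j$ in (17), and use
$$2\langle z^{j-1}-z^j,z^j-\bar z\rangle\le d_{j-1}^2-d_j^2,\qquad2\langle z^j,z^j-\bar z\rangle=\|z^j\|^2+d_j^2-\|\bar z\|^2.$$
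We obtain
$$jd_j^2\le(j-1)d_{j-1}^2+\psi(\bar z,\bar\ell)-\psi(z^j,\ell_j)+2j\|e^j\|d_j.\tag{18}$$

The quadruple $(1,(x^*,0),0,0)$ is admissible, so (9) gives (17) for $\bar z=(x^*,0)$ and $\bar\ell=0$. By (11), $\psi(z^j,\ell_j)\ge-b^2$. With $\Delta=2\sigma D/(1-\sigma)$, which bounds $j\|e^j\|$, inequality (18) yields
$$jd_j^2\le(j-1)d_{j-1}^2+D^2+2\Delta d_j.$$
If $d_j\ge d_{j-1}$, this implies $d_j\le D+2\Delta$. Since $d_0\le D$, induction gives $d_j\le D+2\Delta$ for all $j$. Hence $\|z^j\|\le2D+2\Delta$, as claimed. □

**Theorem 3.8.** *Assume that*

*i) $f$ satisfies P1–P3 and P4'' on $K$,*

*ii) $K$ is given by (4) and CQ holds with $w=0$,*

*iii) $\mathrm{EP}(f,K)$ has a solution of norm at most $R$.*

*Then the sequence $\{z^j\}$ generated by IFALM converges, $\{y^j\}$ converges to a solution of $\mathrm{EP}(f,K)$, and*
$$f(y^j,y)\ge\langle u^j,y-y^j\rangle\ge-\frac{\|y\|^2+b^2}{2(j+\tau)}\qquad\forall y\in K.\tag{19}$$
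*If moreover $\tau s>D$, then every $y^j$ lies in $\operatorname{int}K$, with*
$$\langle\lambda,h(y^j)\rangle\le-\frac{\tau s-D}{j+\tau}\|\lambda\|\qquad\forall\lambda\in C^*.\tag{20}$$
*For EFALM with arbitrary $\gamma$ and $\rho$, estimate (19) becomes (3), and the condition $\tau s>D$ becomes (2).*

*Proof.* Inequality (19) follows from (12), and (20) from (16) and Proposition 3.2. The last assertion is the scaling of Section 2 with $\sigma=0$. It remains to prove convergence.

The sequence $\{z^j\}$ is bounded by (16). So is $\{\ell_j\}$, by (11) and by (15) with $y=0$. Let $(\bar z,\bar\ell)$ minimize $\psi$ over the compact set of cluster points of $\{(z^j,\ell_j)\}$.

Apply (9) to the iterates $j$ and $i$, and let $i\to\infty$ along a subsequence converging to $(\bar z,\bar\ell)$. Since $g^i\to0$ and $t_i\to1$, we get (17), and hence (18). Now $\liminf_j\psi(z^j,\ell_j)=\psi(\bar z,\bar\ell)$ and $j\|e^j\|\to0$, so
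$$\limsup_{j\to\infty}\left[jd_j^2-(j-1)d_{j-1}^2\right]\le0.$$
Summing and dividing by $j$ gives $d_j\to0$. Thus $\{y^j\}$ converges to the primal component $\bar x$ of $\bar z$, which lies in $K$. By P3 and (19), $f(\bar x,y)\ge\limsup_jf(y^j,y)\ge0$ for all $y\in K$. □

## 4 Linearized feasible Augmented Lagrangian

Theorem 3.8 places the solution of each subproblem inside the domain. For Lipschitz problems we now show how to solve the subproblems without evaluating the data outside $K$.

Assume that $K$ is contained in the ball of radius $R$ centered at $0$. Assume also that $F:K\to\mathbb R^n$ is $L$-Lipschitz, with $F(y)\in T(y)$ for all $y\in K$. Typically $F(y)$ is the gradient of $f(y,\cdot)$ at $y$. By Proposition 3.1, $F$ is monotone. For $y\in K$ put
$$\operatorname{gap}(y)=\max_{y'\in K}\langle F(y),y-y'\rangle.$$
Since $f(y,y')\ge-\operatorname{gap}(y)$ for all $y'\in K$, we may replace $f$ by its linearization $\langle F(y),y'-y\rangle$. This bifunction satisfies P1–P3 and P4'', and it has a solution because $K$ is compact. For it, $T(y)=\{F(y)\}$ on $\operatorname{int}K$. Throughout this section, $\sigma=1/2$.

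By an *approximate evaluation of $J$ at $c$, started from $z^\circ$*, we mean the computation of a pair $(z,\xi)$ with
$$z=J(c+\xi),\qquad\|\xi\|\le\tfrac1{10}\|z^\circ-J(c)\|.\tag{21}$$
By (8), this is an inexact unconstrained minimization, and it does not involve $F$.

**Algorithm LFALM:** Linearized Feasible Augmented Lagrangian Method

1. Set $z^0=g^0=0$. For $j\ge1$, put $c=\beta_jz^{j-1}$, define $\hat z^j=(\hat x,\hat\lambda)$ by (6), and perform Steps 2–4.

2. Let $t'=1+\tau/(2j)$, and let $J'$ be the resolvent obtained when $h(x)$ is replaced by $t'h(x/t')$. Evaluate $J'$ approximately at $(\hat x,0)$, started from $(\hat x,0)$. Call the resulting point $(x',\lambda')$, and put $p=t_jF(x'/t_j)$.

3. Evaluate $J$ approximately at $c-(p,0)$, started from $\hat z^j$. Call the result $(z^j,\xi)$.

4. Set $y^j=x^j/t_j$, $u^j=F(y^j)$ and $g^j=c+\xi-z^j+(t_ju^j-p,0)$.

Step 2 moves the predicted point into the dilated domain before $F$ is evaluated.

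**Proposition 4.1.** *If $L\le1/10$ and $\tau s\ge10D$, then LFALM evaluates $F$ only in $K$, and it is an instance of IFALM.*

*Proof.* Assume the claim for the first $j-1$ iterations. Let $\bar z=(\bar x,\bar\lambda)$ be the exact solution of the $j$-th subproblem, given by Proposition 3.4, and put $d=\|\bar z-\hat z^j\|$. Since $\bar z$ is a legitimate $j$-th iterate of IFALM, Corollary 3.7 gives
$$\nu(\bar x)\le\|c_\lambda-\bar\lambda\|\le D/j,\qquad d\le4D/j,\qquad\|\bar z\|\le6D.\tag{22}$$
By Proposition 3.2, $\bar x/t'\in K$ and $\bar x/t_j\in\operatorname{int}K$. The first fact shows that $(\bar x,0)$ is a fixed point of $J'$. The second shows that $\bar z=J(c-(\bar p,0))$, where $\bar p=t_jF(\bar x/t_j)$.

Consider Step 2. The point $(\hat x,0)$ is within distance $d$ of the fixed point $(\bar x,0)$. Since $I-J'$ is nonexpansive, the error in (21) is at most $d/10$. Parts (iii) and (iv) of Proposition 3.1 then give
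$$\|x'-\bar x\|\le1.1d,\qquad t'\nu(x'/t')\le1.1d\le\frac{\tau s}{2j}=(t_j-t')s.$$
Proposition 3.2, applied to $x'/t'$ with the factor $t_j/t'$, shows that $x'/t_j\in K$. Hence $p$ is well defined, and $\|p-\bar p\|\le0.11d$.

In Step 3 we therefore have $\|J(c-(p,0))-\bar z\|\le0.11d$ and $\|\xi\|\le0.111d$. Thus
$$z^j=J(c-(\bar p,0)+\bar\xi),\qquad\bar\xi=\xi+(\bar p-p,0),\qquad\|\bar\xi\|\le d/4.$$
Nonexpansiveness of $J$ gives $\|z^j-\bar z\|\le d/4$. Nonexpansiveness of $I-J$, Proposition 3.1(iii) and (22) give
$$\nu(x^j)\le D/j+d/4\le2D/j\le(t_j-1)s.$$
So $y^j\in K$, and $(t_j,z^j,u^j,g^j)$ is admissible. Finally, $e^j=\bar\xi+(t_ju^j-\bar p,0)$, so that
$$\|e^j\|\le\frac d4+\frac d{40}\le\frac{3d}8\le\frac12\|z^j-\hat z^j\|.\qquad\square$$

We next count the work needed for (21). Assume that $h$ is differentiable, and that on the ball $\|x\|\le11R$ its Jacobian $\nabla h$ has norm at most $M$ and Lipschitz constant $M'$. A *constraint call* at $(x,\lambda)$ returns $h(x)$ and $\nabla h(x)^\top\lambda$. The inner iteration below is a variant of the anchored extragradient methods of [3] and [13].

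**Proposition 4.2.** *Let $\Lambda\ge1+M+11RM'$. If*
$$\|J(c)\|+\tfrac1{10}\|z^\circ-J(c)\|<11R,\tag{23}$$
*then (21) can be achieved with $2\lceil20\Lambda\rceil$ constraint calls and as many projections onto $C^*$.*

*Proof.* Let $Z=\{z\in\mathbb R^n\times C^*:\|z\|\le11R\}$, with normal cone $N_Z$. The projection $P_Z$ amounts to applying $\Pi$ and rescaling. On $Z$, the map
$$Q(z)=(\nabla h(x)^\top\lambda,-h(x))+z-c$$
is $\Lambda$-Lipschitz and strongly monotone with modulus 1, and $J(c)$ is a zero of $Q+N_Z$. Starting from $\zeta^0=z^\circ$ and $r^0=0$, define
$$m^k=z^\circ+\beta_k(\zeta^{k-1}-z^\circ),\qquad a^k=\Lambda^{-1}Q\big(P_Z(m^k-\beta_kr^{k-1})\big),$$
$$\zeta^k=P_Z(m^k-a^k),\qquad r^k=m^k-a^k-\zeta^k+\Lambda^{-1}Q(\zeta^k).$$
Then $\Lambda r^k\in(Q+N_Z)(\zeta^k)$.

Apply Proposition 3.5 to $\{\zeta^k-z^\circ\}$ and $\{r^k\}$. The error vector is $\Lambda^{-1}Q(\zeta^k)-a^k$, whose norm is at most $\|\zeta^k-m^k+\beta_kr^{k-1}\|$. By (10) and monotonicity, $V_k\le0$ for all $k$. Since $\langle r^k,\zeta^k-J(c)\rangle\ge0$, it follows that
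$$\|r^k\|\le\frac2k\|z^\circ-J(c)\|.$$
For $k=\lceil20\Lambda\rceil$, the vector $\xi=\Lambda r^k$ satisfies the inequality in (21). Strong monotonicity gives $\|\zeta^k-J(c)\|\le\|\xi\|$, so $\|\zeta^k\|<11R$ by (23). The ball constraint in $Z$ is thus inactive, and $\zeta^k=J(c+\xi)$. □

Define the condition number
$$\kappa=\frac{MR+M'R^2}s.$$
It is unchanged when $h$ is multiplied by a positive constant. Also $\kappa\ge1$, because $K$ contains the ball of radius $\min\{s/M,11R\}$ centered at $0$. The next theorem is stated in the original scale. It separates the two evaluation counts, as sliding methods do in optimization [12].

**Theorem 4.3.** *Assume that*

*i) $K$ is given by (4), satisfies CQ with $w=0$, and lies in the ball of radius $R$ centered at $0$,*

*ii) $\nabla h$ has norm at most $M$ and Lipschitz constant $M'$ on the ball of radius $11R$,*

*iii) $F$ is monotone and $L$-Lipschitz on $K$, with $L>0$, and $B\ge\max\{\|F(0)\|,LR\}$.*

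*Apply LFALM, with the inner iteration of Proposition 4.2, to the problem scaled with*
$$\gamma=10L,\qquad\tau=\frac{LR}B,\qquad\rho=\gamma\left(\frac{11R}{\tau s}\right)^2.$$
*Then $F$ is evaluated only in $K$, the sequence $\{y^j\}\subset\operatorname{int}K$ converges to a solution, and*
$$\operatorname{gap}(y^j)\le\frac{6LR^2}j.$$
*For $0<\varepsilon\le LR^2$, reaching gap $\varepsilon$ takes at most $2\lceil6LR^2/\varepsilon\rceil$ evaluations of $F$. It takes $O(\kappa BR/\varepsilon)$ constraint calls and projections onto $C^*$, with an absolute implied constant.*

*Proof.* In the scaled problem, $F$ has Lipschitz constant $1/10$, $b^2\le R^2/75$, $D\le1.01R$ and $\tau s=11R\ge10D$. So Proposition 4.1 and Theorem 3.8 apply. In the original scale, (19) gives
$$\operatorname{gap}(y^j)\le\frac{10L(R^2+R^2/75)}{2j}\le\frac{6LR^2}j.$$
By the estimates in the proof of Proposition 4.1, the left hand side of (23) is at most $6D+1.1d\le10.4D<11R$, both in Step 2 and in Step 3. The map $t'h(x/t')$ satisfies the same derivative bounds as $h$. Hence Proposition 4.2 applies to both steps, with
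$$\Lambda=1+\sqrt{\rho/\gamma}\,(M+11RM')\le122\,\frac{\kappa B}{LR}.$$
Each of the $\lceil6LR^2/\varepsilon\rceil$ iterations uses two evaluations of $F$ and $4\lceil20\Lambda\rceil$ constraint calls. □

When $h$ is affine, the inner loops can be removed at the price of more evaluations of $F$. In the scaled problem, put
$$Q_j(z)=\big(t_jF(x/t_j)+\nabla h^\top\lambda,\,-h(x)\big),\qquad P(x,\lambda)=(x,\Pi(\lambda)).$$
Starting from $z^0=g^0=0$, with $\hat z^j$ as in (6), iterate
$$z^j=P\big(\beta_jz^{j-1}-Q_j(\hat z^j)\big),\qquad g^j=\beta_jz^{j-1}-z^j+Q_j(z^j)-Q_j(\hat z^j).\tag{24}$$

**Proposition 4.4.** *Assume (i)–(iii) of Theorem 4.3, with $h$ affine and $M'=0$. Take $\gamma=32\kappa B/R$, $\tau=16\kappa$ and $\rho=\gamma/(4M)^2$. Then (24) evaluates $F$ only in $K$, the points $y^j=x^j/t_j$ converge to a solution, and $\operatorname{gap}(y^j)\le22\kappa BR/j$.*

*Proof.* After scaling, $h$ is $\frac14$-Lipschitz and $Q_j$ is $\frac12$-Lipschitz on $t_jK\times\mathbb R^m$. Also $b^2\le R^2/3$ and $\tau s=4R>2D$.

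Argue by induction, with $\bar z$ and $d$ as in (22). We have $\nu(\hat x)\le D/j+d/4\le2D/j$, so $\hat x/t_j\in K$. Since $\bar z=P(\beta_jz^{j-1}-Q_j(\bar z))$, we get $\|z^j-\bar z\|\le d/2$, and the same argument gives $y^j\in K$.

The resulting quadruple is admissible, and $e^j=Q_j(z^j)-Q_j(\hat z^j)$ satisfies (7). The conclusions follow from Theorem 3.8. □

## 5 Lower bounds

We show that both counts in Theorem 4.3 have the right order. The tool is Nemirovsky's lower bound for linear equations [16] (see also [17]). We include a proof of the version we need.

**Proposition 5.1.** *Fix $N\ge1$, a unit vector $v_0\in\mathbb R^{2N}$, and $q=v_0/(2\sqrt N)$. Consider a deterministic method that makes at most $N-1$ queries $(\xi,\zeta)\mapsto(A\xi,A^\top\zeta)$ and returns a vector $\hat\xi$. There exist $A\in\mathbb R^{2N\times2N}$ with $\|A\|\le1$ and a unit vector $\xi^*$ with $A\xi^*=q$ such that*
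$$\|A\hat\xi-\theta q\|\ge\frac{|\theta|}{2N}\qquad\forall\theta\in\mathbb R.$$

*Proof.* We may assume that exactly $N-1$ queries $(\xi^i,\zeta^i)$ are made. We construct $A=\frac12\sum_{l=1}^N(v_{l-1}-v_l)a_l^\top$, with $v_N=0$.

At the $i$-th query, choose a unit vector $a_i$ orthogonal to $a_1,\dots,a_{i-1},\xi^1,\dots,\xi^i$. Choose also a unit vector $v_i$ orthogonal to $v_0,\dots,v_{i-1},\zeta^1,\dots,\zeta^i$. At the end, choose a unit vector $a_N$ orthogonal to the previous $a_l$, to all the $\xi^i$, and to $\hat\xi$. The answer to each query depends only on vectors already chosen, so the construction is consistent.

Clearly $\|A\|\le1$, and $\xi^*=N^{-1/2}\sum_la_l$ satisfies $A\xi^*=q$. For the unit vector $v=N^{-1/2}\sum_{l<N}v_l$, we have $\langle A\hat\xi,v\rangle=0$ and $\langle q,v\rangle=1/(2N)$. □

**Theorem 5.2.** *Fix $L,R>0$, $B\ge LR$, $\kappa\ge6$ and $0<\varepsilon\le LR^2/4$. Consider the problems, in all dimensions, that satisfy (i)–(iii) of Theorem 4.3 with condition number at most $\kappa$. Suppose that a deterministic method returns a point of $K$ with gap at most $\varepsilon$ on each of them. Then, in the worst case, it needs*

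*i) at least $LR^2/(8\varepsilon)-1$ evaluations of $F$,*

*ii) at least $\kappa BR/(48\varepsilon)-1$ constraint calls.*

*Both bounds already hold for affine $h$, products $C$ of at most two second order cones, and affine monotone $F$ that may be evaluated anywhere.*

*Proof.* In each case, suppose that $N-1$ calls of the given kind always suffice, and use Proposition 5.1.

i) Let $K$ be the ball of radius $R$, described by $h(x)=(x,-R)$ and a second order cone. Its condition number is $\sqrt2$. Take
$$F(\xi,\zeta)=L\left(A^\top\zeta,\ \tfrac R2q-A\xi\right).$$
This operator is monotone and $L$-Lipschitz, satisfies $\|F(0)\|\le LR$, and vanishes at $y^*=(R\xi^*/2,0)$. Each evaluation is one query. Since $K$ contains the ball of radius $R/2$ about $y^*$, the output $\hat y$ satisfies
$$\varepsilon\ge\operatorname{gap}(\hat y)\ge\langle F(\hat y),\hat y-y^*\rangle+\frac R2\|F(\hat y)\|\ge\frac{LR^2}{8N}.$$

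ii) Let $\delta=6/\kappa$. For $(\xi,\theta)\in\mathbb R^{2N}\times\mathbb R$, take $F\equiv(0,-B)$ and
$$K=\left\{(\xi,\theta):\|A\xi-\theta q\|\le\delta\left(\tfrac R2-\theta\right),\ \ \|(\xi,\theta)\|\le R\right\}.$$
These are two second order cone constraints, with $M\le2$, $M'=0$ and $s=\delta R/(2\sqrt2)$. The condition number is thus at most $4\sqrt2/\delta\le\kappa$. Each constraint call is one query.

Since $(R\xi^*/2,R/2)\in K$, the output $(\hat\xi,\hat\theta)$ satisfies $B(R/2-\hat\theta)\le\varepsilon$. In particular, $\hat\theta\ge R/4$. Feasibility of the output gives
$$\frac R{8N}\le\|A\hat\xi-\hat\theta q\|\le\frac{\delta\varepsilon}B,$$
that is, $N\ge\kappa BR/(48\varepsilon)$. □

## 6 Final remarks

Our methods trade the extension hypothesis of [10] for two pieces of information: a strictly feasible point and a bound $R$. Equality constraints must therefore be eliminated beforehand. In Theorem 3.8, the value of $R$ matters only for choosing parameters that keep the subproblem solutions interior. Convergence and estimate (3) hold for all positive $\gamma$, $\rho$ and $\tau$.

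Iteration (24) can be decentralized in monotone games with shared affine constraints. Each player needs only its own blocks of $F$ and of $\nabla h^\top\lambda$, and the dilation follows a schedule fixed in advance. The players then approach a variational equilibrium at the rate $O(1/j)$, while their payoff gradients are evaluated only at profiles satisfying the shared constraints.

Finally, Theorem 5.2(ii) concerns conic constraints and deterministic methods. We have not determined whether fewer constraint calls suffice when $C=\mathbb R^m_+$, or when randomization is allowed.
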